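# Gradient Flow in Wide Deep Networks Obeys the Self-Consistent Field Equations at All Times

Claude

*Autonomous unpublished manuscript*

## Abstract

We study noiseless gradient flow in wide multilayer perceptrons that learn features. Bordelon and Pehlevan predicted, by a saddle point argument, that their kernels follow a dynamical mean field theory (DMFT). To our knowledge, existing proofs for deep nonlinear networks cover only a fixed number of gradient steps. We prove that the self-consistent equations hold at large width for every depth, every feature learning strength and every finite training time. The error is arbitrarily small, and the response kernels have width-independent size. For bounded activations such as tanh, we deduce that the equations have weak solutions on every time interval and that every infinite-width limit point of training is one of them. If some solution has exponential tails, it is the only solution and the network converges to it. For square loss and moderate feature learning, convergence is uniform over all of training. The proof replaces dynamical stability with a bound on the information needed to follow the flow.

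## 1 Introduction

Infinite-width limits turn the training of a randomly initialized network into a problem about a few macroscopic quantities. In the lazy regime, one fixed kernel suffices [3, 4]. In the mean field and $\mu P$ regimes, the representations move during training [5, 2]. Bordelon and Pehlevan [1] described this motion for deep networks under gradient flow. In their theory, each neuron is driven by two Gaussian processes and by two response kernels, all determined self-consistently.

Their derivation is heuristic, as they point out. Its discrete-time version follows from Tensor Programs [2], but continuous time brings a new difficulty. Backpropagation multiplies a pre-gradient $z$ by $\phi'(h)$, and the Lipschitz constant of this operation involves the largest coordinate of $z$. The energy inequality controls only the mean square of $z$. Bounding the tails of $z$ requires a bound on the response kernels, which in turn requires those tails. The direct estimate closes only when the total amount of training is small.

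We avoid this loop. Our contributions are the following:

1. We prove that a wide network satisfies the DMFT equations, up to arbitrarily small error, at every finite time of noiseless training (Theorem 1). We assume nothing about small feature learning, the geometry of the data, invertibility of kernels, or solvability of the equations.
2. For bounded activations, we show that the neuron distributions are asymptotically compact and that all limit points are weak solutions (Theorem 2). This includes gradient descent with step size tending to zero at any rate. The predictions follow the neural tangent kernel (NTK), a point left open in [1, App. M].
3. We prove weak–strong uniqueness, and obtain convergence uniformly in time for a width-independent range of feature learning strengths (Theorem 3).

We do not prove uniqueness in general. Section 5 states what remains open.

### 1.1 Related Works

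Yang and Hu [2] identified the $\mu P$ limit after finitely many steps. Altrock and Dereich [6] extended it to the whole input domain, with finite-width couplings, again for finitely many steps. Chaintron, Chizat and Maass [7] obtained quantitative fixed-step limits for residual networks. Both [6] and [7] write the limit using Gaussian isometries and their adjoints, and we use that form in Appendix D. A nearly Lipschitz bound for the gradient under tail assumptions also appears in [7]. Finite-width corrections to the DMFT were computed heuristically in [8].

Continuous-time limits are known for shallow networks [5], deep linear networks [9], and multilayer mean field scalings in which hidden layers average their inputs [10]. Rigorous continuous-time DMFTs exist for Langevin spin glasses [11] and for Lipschitz flows driven by random data [12]. The flow studied here has neither thermal noise nor a known width-independent Lipschitz constant.

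Our proof uses Gaussian conditioning [13, 14], small perturbations that remove degeneracy [15], and Talagrand's transport inequality [16]. Steering an auxiliary process at small entropy cost is an idea from the theory of generalized couplings [17, 18]. There the noise belongs to the model, whereas here it appears only in the proof. The division into global weak solutions and weak–strong uniqueness follows Leray [19].

## 2 Problem Setup and Definitions

We use the network of [1], with $L\ge2$ hidden layers of width $N$ and $P$ inputs with Gram matrix $K^x$. The weights $W^0,\dots,W^{L-1},w$ start with independent standard Gaussian entries. The output is divided by $\gamma=\gamma_0\sqrt N$, and the learning rate is $\gamma^2$.

On $\mathbb R^N$ we write $\langle v,v'\rangle=v\cdot v'/N$, with norm $\|v\|$. On a probability space the same symbols refer to $L^2$. Products of vectors are coordinatewise, and $(v\otimes v')x=v\langle v',x\rangle$. For $1\le\ell<L$, put
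$$J^\ell=W^\ell(0)/\sqrt N,\qquad M^\ell(t)=(W^\ell(t)-W^\ell(0))/\sqrt N .$$
The state is $\theta=((h^1_\mu)_\mu,(M^\ell)_\ell,w)$, with the Hilbert–Schmidt norm on each $M^\ell$. With $\phi^\ell_\mu=\phi(h^\ell_\mu)$, the forward and backward passes are
$$
\begin{aligned}
h^{\ell+1}_\mu&=(J^\ell+M^\ell)\phi^\ell_\mu, & f_\mu&=\gamma_0^{-1}\langle w,\phi^L_\mu\rangle,\\
z^\ell_\mu&=(J^\ell+M^\ell)^*g^{\ell+1}_\mu, & z^L_\mu&=w,\qquad g^\ell_\mu=\phi'(h^\ell_\mu)z^\ell_\mu .
\end{aligned}\tag{1}
$$
Let $\Delta=-\nabla\mathcal L(f)$. Gradient flow reads
$$
\dot\theta=F(\theta):=\gamma_0\sum_\alpha\Delta_\alpha\Big((K^x_{\mu\alpha}g^1_\alpha)_\mu,\ (g^{\ell+1}_\alpha\otimes\phi^\ell_\alpha)_\ell,\ \phi^L_\alpha\Big).\tag{2}
$$

**Assumptions.** The quantities $L,P,K^x$ and $\gamma_0>0$ are fixed. The activation is $C^2$ with $\phi'$ and $\phi''$ bounded. The loss $\mathcal L:\mathbb R^P\to[0,\infty)$ has a Lipschitz gradient. It may ignore some inputs, which then serve as test points. When $\phi$ is bounded, we also allow gradient descent with any step size $\eta_N\to0$, held constant between steps. For gradient flow we set $\eta_N=0$.

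We abbreviate sample–time pairs as $a=(\mu,t)$ and $b=(\alpha,s)$. The kernels are
$$\Phi^\ell_{ab}=\langle\phi^\ell_a,\phi^\ell_b\rangle,\qquad G^\ell_{ab}=\langle g^\ell_a,g^\ell_b\rangle,\qquad K^{NTK}_{ab}=\sum_{\ell=0}^LG^{\ell+1}_{ab}\Phi^\ell_{ab},$$
with $\Phi^0=K^x$ and $G^{L+1}=1$. The weight updates contribute the terms
$$
\mathcal H^\ell_a=\gamma_0\int_0^t\!ds\sum_\alpha\Delta_b\,\Phi^{\ell-1}_{ab}g^\ell_b,\qquad
\mathcal Z^\ell_a=\gamma_0\int_0^t\!ds\sum_\alpha\Delta_b\,G^{\ell+1}_{ab}\phi^\ell_b .
$$
Indeed, integrating (2) gives
$$
h^{\ell+1}_a=J^\ell\phi^\ell_a+\mathcal H^{\ell+1}_a,\quad z^\ell_a=J^{\ell*}g^{\ell+1}_a+\mathcal Z^\ell_a,\quad
h^1_a=h^1_\mu(0)+\mathcal H^1_a,\quad z^L_a=w(0)+\mathcal Z^L_a.\tag{3}
$$
For gradient descent, (3) holds up to $O(\eta_N)$.

## 3 Self-Consistent DMFT at All Times

### 3.1 The Field Equations

A *causal kernel* $A$ assigns to each $a=(\mu,t)$ a finite signed measure $A(a,\cdot)$ on the pairs $(\alpha,s)$ with $s\le t$. We write $(Ag)_a=\int A(a,db)\,g_b$. In the theory of [1], with $\gamma_0$ absorbed into the response kernels $A^\ell,B^\ell$, the response fields are
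$$p^{\ell+1}=A^\ell g^{\ell+1},\qquad q^\ell=B^\ell\phi^\ell,\qquad p^1=q^L=0.\tag{4}$$
Let $u^\ell,r^\ell$ be the Gaussian driving fields, and put $\tilde u^{\ell+1}=B^\ell u^{\ell+1}$ and $\tilde r^\ell=A^\ell r^\ell$. The saddle point equations are as follows.

**(S1)** The single-site fields satisfy
$$h^\ell_a=u^\ell_a+p^\ell_a+\mathcal H^\ell_a,\qquad z^\ell_a=r^\ell_a+q^\ell_a+\mathcal Z^\ell_a .$$

**(S2)** In layer $\ell$, the pairs $(u^\ell,\tilde u^\ell)$ and $(r^\ell,\tilde r^\ell)$ are independent centered Gaussian processes. Their covariances are the Gram matrices of $(\phi^{\ell-1},q^{\ell-1})$ and $(g^{\ell+1},p^{\ell+1})$, respectively. At the boundary, $u^1$ has covariance $K^x$, $r^L$ has covariance $1$, and $\tilde u^1=\tilde r^L=0$.

**(S3)** For $1\le\ell<L$,
$$
\begin{aligned}
\langle p^{\ell+1}_a,g^{\ell+1}_b\rangle&=\langle\phi^\ell_a,r^\ell_b\rangle, &
\langle p^{\ell+1}_a,p^{\ell+1}_b\rangle&=\langle\phi^\ell_a,\tilde r^\ell_b\rangle,\\
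\langle q^\ell_a,\phi^\ell_b\rangle&=\langle g^{\ell+1}_a,u^{\ell+1}_b\rangle, &
\langle q^\ell_a,q^\ell_b\rangle&=\langle g^{\ell+1}_a,\tilde u^{\ell+1}_b\rangle .
\end{aligned}
$$

The left column of (S3) says $A^\ell G^{\ell+1}=\langle\phi^\ell r^{\ell\top}\rangle$ and $B^\ell\Phi^\ell=\langle g^{\ell+1}u^{\ell+1\top}\rangle$. These are the response equations of [1, App. D.6], before Stein's lemma turns them into functional derivatives. Under (4), every condition involving a tilde follows from the others by linearity. We record those conditions because they survive limits.

### 3.2 Wide Networks Satisfy the Equations

Let $W_2$ denote the quadratic Wasserstein distance.

**Theorem 1.** *Fix $T,\varepsilon>0$ and a finite set $I\subset[P]\times[0,T]$. There is $R<\infty$ such that, for all large $N$, the following holds with probability at least $1-\varepsilon$.*

*There are causal kernels $A^\ell,B^\ell$ whose rows have at most $R$ atoms and total variation at most $R$. There are also vectors $u^\ell_a,\tilde u^\ell_a,r^\ell_a,\tilde r^\ell_a\in\mathbb R^N$ for $a\in I$. With $p,q$ given by (4), and all other fields and kernels taken from the trained network:*

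1. *(S1) holds on $I$ up to $\varepsilon$ in norm, and (S3) holds on $I$ up to $\varepsilon$.*
2. *In each layer, the empirical distribution over neurons of $(u_a,\tilde u_a,r_a,\tilde r_a)_{a\in I}$ is within $W_2$-distance $\varepsilon$ of the Gaussian law in (S2).*

The theorem covers unbounded activations such as GELU and softplus. The independence of $R$ from $N$ is what allows a passage to the limit.

### 3.3 The Infinite-Width Limit

A *weak solution* on $[0,T]$ consists of one probability space per layer, carrying $L^2$-continuous processes $h,z,u,\tilde u,r,\tilde r,p,q$ with $p^1=q^L=0$. The kernels, predictions and errors are computed from $(h,z)$ as in Section 2, with $w=z^L$. We require (S1)–(S3) exactly, and (4) in the following limiting sense.

**(S4)** For every finite $I$ and $\varepsilon>0$, there are causal kernels such that, in each layer, the laws of $(h_a,z_a,(Ag)_a,(B\phi)_a)_{a\in I}$ and $(h_a,z_a,p_a,q_a)_{a\in I}$ are within $W_2$-distance $\varepsilon$.

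A solution is *classical* if (4) itself holds. We identify solutions that have the same law of $(h,z)$ in every layer.

A uniformly chosen neuron in each layer of the network defines a process $\mathsf S_N=(h^\ell,z^\ell)_\ell$. We compare such processes by
$$\operatorname{dist}_T(\mathsf S,\bar{\mathsf S})=\max_\ell\ \inf_{\text{couplings}}\ \sup_{\mu,\,t\le T}\big(\|h^\ell_a-\bar h^\ell_a\|+\|z^\ell_a-\bar z^\ell_a\|\big).$$
Convergence to a weak solution in this metric implies uniform convergence of $\Phi^\ell$, $G^\ell$, $K^{NTK}$ and $f$.

**Theorem 2.** *Let $\phi$ be bounded, and let $T,\delta>0$. There is a finite set of weak solutions on $[0,T]$ such that, for all large $N$, with probability at least $1-\delta$, the network $\mathsf S_N$ is within $\operatorname{dist}_T$-distance $\delta$ of one of them. In particular, weak solutions exist on every interval. Each of them satisfies*
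$$\dot f_\mu(t)=\sum_\alpha K^{NTK}_{\mu\alpha}(t,t)\,\Delta_\alpha(t).$$

### 3.4 Outline of the Derivation

If the gates $\phi'(h)$ are supplied from outside, the flow is Lipschitz in mean square. We therefore build a *shadow network* that takes finitely many steps and receives noisy observations of the true gates.

Suppose the variance of the observation noise grows like $e^{\lambda t}$. The squared error of the shadow is then of order $1/\lambda$ times the current noise intensity. The shadow can predict each observation well within its noise, so all observations together carry only $O(N/\lambda)$ information about the initialization. This holds whatever the Lipschitz constant of the original flow.

Talagrand's inequality then shows that Gaussian conditioning remains approximately valid for the shadow. Finally, we mask each matrix multiplication with noise proportional to the shadow's error. The masks force the response terms to be combinations of the true past fields. Appendix B gives the details.

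## 4 Uniqueness and Long Training Times

Call a weak solution *regular* if $\sup_{\ell,a}\mathbb E\,e^{c|z^\ell_a|}<\infty$ for some $c>0$.

**Theorem 3.** *Let $\phi$ be bounded.*

1. *If a regular solution $\mathsf S$ exists on $[0,T]$, then it is the only weak solution, and $\operatorname{dist}_T(\mathsf S_N,\mathsf S)\to0$ in probability. A classical solution is regular whenever the rows of its kernels $B^\ell$ have uniformly bounded total variation.*
2. *There is $c_*>0$, depending only on $L$, $\phi$ and $\max_\mu K^x_{\mu\mu}$, such that every weak solution with $\gamma_0\int_0^T\sum_\alpha|\Delta_\alpha|\,dt<c_*$ is regular.*
3. *Let $\mathcal L=\frac12|y-f|^2$, and suppose the infinite-width kernel $\Phi^L(0,0)$ is positive definite. There is $\gamma_*>0$ such that, for $\gamma_0\le\gamma_*$, the weak solution $\mathsf S$ is unique on $[0,\infty)$, its loss decays exponentially, and gradient flow satisfies $\operatorname{dist}_\infty(\mathsf S_N,\mathsf S)\to0$ in probability.*

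By part 1, whenever the equations of [1] have a classical solution with bounded response, that solution is the limit of training. In part 3, the limits of large width and large time commute.

## 5 Discussion

We have shown that the self-consistent equations govern noiseless training of wide deep networks at every finite time and every feature learning strength. For bounded activations, no part of the gradient kernel escapes to a vanishing fraction of neurons.

We have not shown that weak solutions are always unique, or that they are classical. Outside the cases in Theorem 3, our results therefore allow the limit to be random or to depend on the subsequence. We give no rate in $N$, and $P$ is fixed. For unbounded activations we prove only Theorem 1. ReLU is excluded because its gates are discontinuous.

## Appendix

Constants $C$ may depend on $L,P,K^x,\phi,\mathcal L,\gamma_0,T$, and in Appendix B also on $|I|$. We drop layer and sample indices when they are clear.

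## A Deterministic Estimates

Write $h^1_\mu(0)=\sum_\alpha((K^x)^{1/2})_{\mu\alpha}\omega_\alpha$, where the $\omega_\alpha$ are independent standard Gaussian vectors. The trajectory is a function of $\mathsf W=(\omega,J^1,\dots,J^{L-1},w(0))$. Let $\mathcal E$ be the event that all $\|J^\ell\|_{op}\le3$, all $\|\omega_\alpha\|\le2$, and $\|w(0)\|\le2$. Its probability tends to one.

**Lemma 1.** *On $\mathcal E$, for $s,t\le T$, the state, the fields, $\Delta$ and $F$ have norm at most $C$. Moreover,*
$$\Big\|\theta(t)-\theta(0)-\int_0^tF(\theta)\Big\|\le C\eta_N,\qquad\|\theta(t)-\theta(s)\|\le C(|t-s|+\eta_N).$$

*Proof.* For gradient flow, $\|\dot\theta\|^2\le-C\,d\mathcal L/dt$ and $0\le\mathcal L(f(0))\le C$. Cauchy–Schwarz then bounds $\theta$.

For gradient descent, $\phi$ is bounded, so the velocity of $w$ has norm at most $C(1+\|w\|)$. Gronwall's inequality bounds $w$ and $\Delta$. A bound on $g^{\ell+1}$ bounds $M^\ell$ and hence $g^\ell$. This downward induction ends with a bound on $h^1$.

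The remaining claims follow from (1) and (2). ∎

Put $\operatorname{Tail}_m(v)=\|(|v|-m)_+\|$. This quantity is 1-Lipschitz for both $\|\cdot\|$ and $W_2$.

**Lemma 2.** *Consider (1) and (2) in $\mathbb R^N$ or in $L^2$ spaces, with $\|J^\ell\|_{op}\le3$. On bounded sets of states, $h^\ell$, $f$ and $\Delta$ are Lipschitz in $\theta$. For $m\ge1$,*
$$\|z^\ell_\mu-\bar z^\ell_\mu\|\le Cm\|\theta-\bar\theta\|+C\sum_{\ell'>\ell}\sum_\alpha\operatorname{Tail}_m(z^{\ell'}_\alpha).\tag{5}$$
*The same bound holds for $g^\ell$ and $F$, with the sum taken over all layers.*

*Proof.* The forward pass is a composition of maps that are Lipschitz on bounded sets. For the backward pass, use the pointwise inequality
$$|g-\bar g|\le C\big(|z-\bar z|+m|h-\bar h|+(|z|-m)_+\big)$$
together with $\|z^\ell-\bar z^\ell\|\le C\|g^{\ell+1}-\bar g^{\ell+1}\|+C\|\theta-\bar\theta\|$, and induct downward. ∎

## B Proof of Theorem 1

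Draw $\mathsf W$ conditionally on $\mathcal E$. Choose a small $\eta$ with $T/\eta$ an integer, and set
$$t_k=k\eta,\qquad\lambda=\frac{\log(1/\eta)}{4T},\qquad\sigma_k^2=\eta^{1/2}e^{\lambda t_k}\le\eta^{1/4},\qquad n=\lceil\eta^{-1/2}\rceil .$$
We assume $\eta<1$, $\lambda\ge1$, $\lambda\eta\le1$ and $\eta_N\le\eta$. Constants $C$ do not depend on $\eta$. The symbol $o(1)$ refers to $N\to\infty$ at fixed $\eta$, in probability where appropriate.

### B.1 The Shadow Network

For each step $0\le k<T/\eta$, draw independent uniform times $\tau_{k,1},\dots,\tau_{k,n}$ in $[t_k,t_{k+1})$. Append, as further times $\tau_{k,i}$ with $i>n$, the times of $I$ in that interval. The last interval includes $T$.

For each $\ell<L$ and each of the two directions $J^\ell$ and $J^{\ell*}$, take an independent matrix $\Xi$ with independent $\mathcal N(0,1/N)$ entries. Every vector $v$ that the shadow multiplies in this direction has a *target* $v^\circ$, which is a field of the true network. The shadow actually multiplies the *query*
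$$[v]=v+\beta,\qquad\beta=4\,\Xi(v-v^\circ)+\eta\nu .$$
We call $\beta$ a *mask*. Here and below, each $\nu$ is a fresh $\mathcal N(0,I_N)$ vector.

Start from $\vartheta_0=\theta(0)$. At step $k$, let $\hat\theta_k$ be the projection of $\vartheta_k$ onto a fixed ball of radius $C$ that contains the true trajectory. Then do the following.

1. **Forward pass.** Read $\hat h^1,\hat M,\hat w$ from $\hat\theta_k$. For every sample, compute
$$\hat h^{\ell+1}=J^\ell[\phi(\hat h^\ell)]+\hat M^\ell\phi(\hat h^\ell),$$
with target $\phi^\ell(t_k)$. Compute $\hat f$ and $\hat\Delta$ from these fields.
2. **Signals.** For every layer, sample and $i$, receive
$$S_k=\nu_k+\frac{\phi'(h(t_k))-\phi'(\hat h)}{\sigma_k},\qquad S_{k,i}=\nu_{k,i}+\frac{\phi'(h(\tau_{k,i}))-\phi'(h(t_k))}{\sigma_k}.$$
Form the gate
$$\hat\psi_i=\phi'(\hat h)+\sigma_k(S_k+S_{k,i})=\phi'(h(\tau_{k,i}))+\sigma_k(\nu_k+\nu_{k,i}).$$
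3. **Backward passes.** For every sample and $i$, compute
$$\hat z^L=\hat w,\qquad\hat g^\ell=\hat\psi^\ell_i\hat z^\ell,\qquad\hat z^\ell=J^{\ell*}[\hat g^{\ell+1}]+\hat M^{\ell*}\hat g^{\ell+1},$$
with target $g^{\ell+1}(\tau_{k,i})$.
4. **Update.** Set $\vartheta_{k+1}=\vartheta_k+\frac\eta n\sum_{i=1}^n\hat F_{k,i}$, where $\hat F_{k,i}$ is (2) evaluated with the hatted fields of pass $i$.

The *record* $\mathsf R$ lists the sampled times, followed by the signals and masks in the order they appear. Each query is a function of $\mathsf R$, $\omega$, $w(0)$ and the results of earlier multiplications. The number of queries does not depend on $N$.

### B.2 The Shadow Follows the Network

Let $\mathcal G$ be the event that every $\|\Xi\|_{op}\le3$ and every mask noise has $\|\nu\|\le2$. Its probability is $1-o(1)$. Put $\delta_k=\|\hat\theta_k-\theta(t_k)\|+\eta$, so that $\delta_k\le C$.

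**Lemma 3.** *Conditionally on $\mathcal G$, we have $\|\hat h-h(t_k)\|\le C\delta_k$ and*
$$\mathbb E\,\delta_k^2\le C\big(\eta^{3/2}+\eta\sigma_k^2/\lambda\big).\tag{6}$$
*Every query satisfies $\mathbb E\|[v]-v^\circ\|^2\le C\eta^{1/4}$.*

*Proof.* Let $\mathbb E_k$ condition on everything except the signal noises of steps $k$ and later. The forward fields at step $k$ are then fixed. Induction through the layers bounds their errors, and that of $\hat\Delta$, by $C\delta_k$.

In backward pass $i$, evaluate the true quantities at $\tau_{k,i}$. Then
$$
\begin{aligned}
\hat z^\ell-z^\ell&=(J^*+4J^*\Xi+\hat M^*)(\hat g^{\ell+1}-g^{\ell+1})+(\hat M-M)^*g^{\ell+1}+\eta J^*\nu,\\
\hat g^\ell-g^\ell&=\phi'(h^\ell)(\hat z^\ell-z^\ell)+\sigma_k(\nu_k+\nu_{k,i})\hat z^\ell .
\end{aligned}
$$
Under $\mathbb E_k$, the signal noises of layer $\ell$ are centered and independent of $\hat z^\ell$. Also $\|\hat\theta_k-\theta(\tau_{k,i})\|\le C\delta_k$ and $\sigma_k\le1$. Downward induction gives
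$$\|\mathbb E_k(\hat g-g)\|\le C\delta_k,\qquad\mathbb E_k\|\hat g-g\|^2\le C(\delta_k^2+\sigma_k^2).\tag{7}$$
Since $\hat F_{k,i}$ is affine in $\hat g$ with bounded coefficients fixed under $\mathbb E_k$, the same bounds hold for
$$D_k=\frac1n\sum_{i\le n}\big(\hat F_{k,i}-F(\theta(\tau_{k,i}))\big).$$

We have $\vartheta_k-\theta(t_k)=\eta\sum_{j<k}D_j+Q_k$, where
$$Q_k=\theta(0)-\theta(t_k)+\frac\eta n\sum_{j<k}\sum_{i\le n}F(\theta(\tau_{j,i})).$$
Independence of the times and Lemma 1 give $\mathbb E\|Q_k\|^2\le C(\eta/n+\eta_N^2)\le C\eta^{3/2}$.

Split $D_j$ into $\mathbb E_jD_j$ and a martingale difference. Projection onto the ball does not increase the error, so
$$\mathbb E\,\delta_k^2\le C\eta\sum_{j<k}\mathbb E\,\delta_j^2+C\eta^2\sum_{j<k}\sigma_j^2+C\eta^{3/2}.$$
Now $\sum_{j<k}\sigma_j^2\le\sigma_k^2/(\lambda\eta)$, and $\sigma_k$ is increasing. Gronwall's inequality gives (6). The last claim follows from (6), (7) and $\|[v]-v^\circ\|\le C(\|v-v^\circ\|+\eta)$. ∎

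### B.3 The Record Carries Little Information

We first describe the masks. Fix one direction, with $d$ masks $\beta_j$, noises $\nu_j$ and errors $e_j=v_j-v_j^\circ$. Equip $\mathbb R^N\oplus\mathbb R^d$ with the squared norm $\|x\|^2+|c|^2$. The map $(x,c)\mapsto\Xi x+\sum_jc_j\nu_j$ sends any fixed orthonormal family to independent $\mathcal N(0,I_N)$ vectors.

The mask $\beta_j$ is the image of $(4e_j,\eta\mathbf 1_j)$, where $\mathbf 1_j$ is the $j$th basis vector. This argument is determined by $\mathsf W$ and the earlier record. The earlier record depends on the map only through the earlier masks. Gram–Schmidt orthogonalization therefore gives
$$\beta_j=\sum_{i\le j}\Lambda_{ji}\rho_i,\qquad\Lambda_{jj}\ge\eta,\qquad(\Lambda\Lambda^\top)_{ij}=16\langle e_i,e_j\rangle+\eta^2\,1_{i=j}.\tag{8}$$
Here row $j$ of $\Lambda$ is determined by $\mathsf W$ and the record before $\beta_j$, while $\rho_j\sim\mathcal N(0,I_N)$ is independent of both. In particular, the $\rho_j$ are independent of each other, and jointly independent of $\mathsf W$ and the sampled times.

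**Lemma 4.** *Let $\mathsf P_0$ be the unconditioned Gaussian law of $\mathsf W$. For large $N$, there is a law $\mathsf Q$ on records such that*
$$\mathrm{KL}\big(\mathrm{Law}(\mathsf W,\mathsf R)\,\big\|\,\mathsf P_0\otimes\mathsf Q\big)\le CN/\lambda .$$

*Proof.* We define $\mathsf Q$ entry by entry and apply the chain rule. Conditioning on $\mathcal E$ costs $o(1)$. The times keep their law and cost nothing.

Under $\mathsf Q$, let the signals be standard Gaussian. Given $\mathsf W$ and the earlier record, a true signal has law $\mathcal N(\mathsf m,I_N)$ and costs $N\|\mathsf m\|^2/2$. We always have $\|\mathsf m\|\le C/\sigma_k$, so the complement of $\mathcal G$ contributes $o(N)$. By Lemmas 1 and 3, the rest is at most
$$CN\sum_k\frac{\mathbb E(\delta_k^2\mid\mathcal G)+n\eta^2}{\sigma_k^2}\le CN\Big(\frac T\lambda+\eta^{3/2}\sum_k\sigma_k^{-2}\Big)\le\frac{CN}\lambda .$$
The last step uses $\sum_k\sigma_k^{-2}\le2\eta^{-3/2}/\lambda$.

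By (8), a mask has conditional law $\mathcal N(\mathsf m,\varsigma^2I_N)$ with $\varsigma\ge\eta$. Its mean lies in the span of the earlier masks of the same direction. Let $\Pi$ project onto that span. Under $\mathsf Q$, draw the mask from the mixture
$$\sum_{i\ge0}\frac1{(i+1)(i+2)}\,\mathcal N\big(0,\ \eta^2e^{2i/N}(I_N+N\Pi)\big).$$
Compare with the first component for which $\eta e^{i/N}\ge\varsigma$. The formula for Gaussian relative entropy bounds the cost by
$$\frac{\|\mathsf m\|^2}{2\eta^2}+1+\frac d2\log(1+N)+2\log\big(3+N\log(\varsigma/\eta)\big).$$
Moreover, $\mathbb E(\|\mathsf m\|^2+\varsigma^2)=\mathbb E\|\beta_j\|^2$ is bounded uniformly in $N$. Indeed, $\hat\theta_k$ is bounded, so the recursions above bound the conditional second moments by a polynomial in the norms of the matrices $\Xi$ and the mask noises. These norms have bounded moments.

All masks together therefore cost $O_\eta(\log N)$. ∎

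### B.4 Gaussian Decomposition

Fix $J=J^\ell$. Let $X$ and $Y$ be the spans of its forward and backward queries. Because the masks have conditional densities, the queries in each direction are almost surely linearly independent for large $N$, under both laws in Lemma 4. Orthonormalize them in order, obtaining bases $(x_j)$ and $(y_j)$.

Let $\Pi^Y_j$ project onto the backward queries that precede $x_j$. Let $\Pi^X_j$ project onto the forward queries that precede $y_j$. Define $U_0:X\to\mathbb R^N$ and $V_0:Y\to\mathbb R^N$ by
$$U_0x_j=(I-\Pi^Y_j)Jx_j,\qquad V_0y_j=(I-\Pi^X_j)J^*y_j .$$
The inner product $\langle V_0y_i,x_j\rangle$ equals $\langle y_i,Jx_j\rangle$ if $y_i$ precedes $x_j$, and vanishes otherwise. The symmetric statement holds for $U_0$. Hence
$$J=U_0+V_0^*\ \text{ on }X,\qquad J^*=V_0+U_0^*\ \text{ on }Y.\tag{9}$$
Each adjoint sends a query to a combination of earlier queries in the opposite direction.

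Form an array $\mathsf G$ with the following columns: the $\omega_\alpha$, the vector $w(0)$, and all vectors $U_0x_j+\Pi^Y_j\nu$ and $V_0y_j+\Pi^X_j\nu$ from all layers. The added noises are fresh, and their total squared norm is $o(1)$, also in mean.

Under $\mathsf P_0\otimes\mathsf Q$, and given $\mathsf R$, this array has independent standard Gaussian entries. To see this, reveal the multiplications in order. Given the earlier ones, the block of $J$ orthogonal to the earlier queries on both sides is still Gaussian with its original law. Thus each new column is conditionally $\mathcal N(0,I_N)$.

Under the true law, Lemma 4 and data processing give
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\mathsf G\mid\mathsf R)\,\|\,\mathcal N(0,I)\big)\le CN/\lambda.$$
Talagrand's inequality [16] states that $W_2^2(\pi,\mathcal N(0,I))\le2\,\mathrm{KL}(\pi\|\mathcal N(0,I))$ in every Euclidean dimension. Apply it conditionally on $\mathsf R$. This produces a standard Gaussian array $\bar{\mathsf G}$, *independent of $\mathsf R$*, such that
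$$\mathbb E\sum_{\text{columns }j}\|\mathsf G_j-\bar{\mathsf G}_j\|^2\le C/\lambda .$$

Let $U$ and $V$ send each $x_j$ and $y_j$ to its column of $\bar{\mathsf G}$. Define $u^1$ and $r^L$ from the columns that replace $\omega$ and $w(0)$.

Put $\kappa=\lambda^{-1/4}$. For $a=(\mu,t)\in I$ with $t$ in step $k$, let $\hat x_a$ be the forward query for sample $\mu$ at step $k$. Let $\hat y_a$ be the backward query with target $g^{\ell+1}_a$. By Markov's inequality and Lemma 3, with probability at least $1-C\lambda^{-1/2}-o(1)$, all of
$$
\begin{gathered}
\|U-U_0\|_{op},\quad\|V-V_0\|_{op},\quad\|\hat x_a-\phi^\ell_a\|,\quad\|\hat y_a-g^{\ell+1}_a\|,\\
\|u^1_a-h^1_\mu(0)\|,\quad\|r^L_a-w(0)\|
\end{gathered}\tag{10}
$$
are at most $\kappa$. We work on this event.

The number of columns of $\bar{\mathsf G}$ is fixed. The empirical law of its rows therefore converges in $W_2$ to a standard Gaussian. In particular, $U$ and $V$ are isometries up to a factor $1+o(1)$.

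### B.5 Removing the Masks

Fix $a=(\mu,t)\in I$ and expand
$$\hat q_a:=U_0^*\hat y_a=\sum_jc_j[v_j].$$
Only forward queries that precede $\hat y_a$ occur, so their targets are features $\phi^\ell$ at times at most $t$. Set
$$q_a=\sum_jc_jv_j^\circ,\qquad e=\sum_jc_je_j,\qquad\beta=\sum_jc_j\beta_j .$$
Then $\hat q_a=q_a+e+\beta$. By (9) and (10),
$$\|J^*g^{\ell+1}_a-V\hat y_a-q_a-e-\beta\|\le C\kappa.\tag{11}$$

Let $\mathcal M$ be the span of the masks in this direction. By (8), it is a uniformly random $d$-dimensional subspace, independent of $\mathsf W$ and the times. Since it is a function of $\mathsf R$, it is also independent of $\bar{\mathsf G}$. Hence $J^*g^{\ell+1}_a$, every target $v_j^\circ$, and every column of $\bar{\mathsf G}$ have projections onto $\mathcal M$ of norm $o(1)$.

Since $\beta\in\mathcal M$, projecting (11) onto $\mathcal M$ gives
$$\|\beta\|\le\|e\|+C\kappa+o(1)(1+|c|).$$
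On the other hand, the Gram matrix of the $\rho_j$ tends to the identity. So (8) gives, uniformly in $c$,
$$\|\beta\|^2=(1+o(1))\big(16\|e\|^2+\eta^2|c|^2\big).$$
With probability $1-o(1)$, we thus have $\|e\|\le\|\beta\|/3$ and $|c|\le2\|\beta\|/\eta$. Substituting into the previous inequality yields $\|\beta\|\le C\kappa$. Therefore
$$\|q_a-\hat q_a\|\le C\kappa,\qquad|c|\le C\kappa/\eta .$$
The coefficients $c_j$ define the row $B^\ell(a,\cdot)$. It is causal, and its number of atoms and total variation are bounded independently of $N$.

The same argument applies to $\hat p_a:=V_0^*\hat x_a$, using the backward masks. It gives a causal row $A^\ell(a,\cdot)$ with $\|p_a-\hat p_a\|\le C\kappa$.

Finally, set
$$u^{\ell+1}_a=U\hat x_a,\qquad\tilde u^{\ell+1}_a=U\hat q_a,\qquad r^\ell_a=V\hat y_a,\qquad\tilde r^\ell_a=V\hat p_a .$$
Equations (3), (9) and (10) give (S1) up to $C\kappa$. The identities
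$$\langle\hat q_a,x\rangle=\langle\hat y_a,U_0x\rangle\quad(x\in X),\qquad\langle\hat p_a,y\rangle=\langle\hat x_a,V_0y\rangle\quad(y\in Y)$$
give (S3) up to $C\kappa$.

In each layer, the $u$-fields and $r$-fields are bounded linear combinations of disjoint sets of columns of $\bar{\mathsf G}$. The $W_2$ convergence of the rows applies to all such combinations at once. Their empirical law is therefore within $o(1)$ of the Gaussian in (S2) built from the hatted vectors. Removing the hats changes this Gaussian by at most $C\kappa$ in $W_2$, as one sees by applying a single Gaussian isometry to both families.

Since $\lambda\to\infty$ as $\eta\to0$, choosing $\eta$ small proves Theorem 1. ∎

## C Passage to Infinite Width

From now on, $\phi$ is bounded.

**Lemma 5.** *Let $E_N$ be sets of initializations with $\limsup_N\Pr(E_N)>0$. There are $N_i\to\infty$ and initializations in $E_{N_i}$ along which $\mathsf S_{N_i}$ converges in $\operatorname{dist}_T$ to a weak solution.*

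*Proof.* Let $\mathbb D$ be the product of $[P]$ with a countable dense subset of $[0,T]$ containing $0$. Take finite sets $I_j\uparrow\mathbb D$ and numbers $\varepsilon_j>0$ with $\sum_j\varepsilon_j<\limsup_N\Pr(E_N)$. Choose initializations in $E_{N_i}\cap\mathcal E$ for which the conclusion of Theorem 1 holds with $(I_j,\varepsilon_j)$ for every $j\le i$. We call $j$ the *level*. The rest of the argument is deterministic.

*Tails.* Call a sequence of vectors *tame* if $\lim_{m\to\infty}\limsup_i\operatorname{Tail}_m=0$. Fix $a\in I_j$. At level $j$, the coordinates of $q_a$ and $\mathcal Z_a$ are bounded independently of $i$. The empirical law of $r_a$ is within $\varepsilon_j$ of a Gaussian with bounded variance. By (S1),
$$\lim_{m\to\infty}\limsup_i\operatorname{Tail}_m(z_a)\le2\varepsilon_j .$$
Since $j$ can be arbitrarily large, $z_a$ is tame for every $a\in\mathbb D$.

*Equicontinuity.* By Lemma 1, $h^\ell$ and $z^L$ are asymptotically equicontinuous in time, in norm. An asymptotically equicontinuous field that is tame on $\mathbb D$ is tame uniformly in time. If this holds for $z^{\ell'}$ for all $\ell'>\ell$, then (5) makes $z^\ell$ asymptotically equicontinuous.

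By downward induction, all $z^\ell$ and $g^\ell$ are asymptotically equicontinuous and uniformly tame. A superposition of the $g_b$ with bounded total weight is tame, by Minkowski's inequality. This covers $\mathcal H_a$, and $p_a$ at each fixed level. The argument used for $z_a$ now shows that $h_a$ is tame for $a\in\mathbb D$.

*Convergence of $(h,z)$.* Tame sequences have $W_2$-precompact empirical laws. Pass to a subsequence along which all finite-dimensional laws of $(h,z)$ on $\mathbb D$ converge in $W_2$. The limit extends to an $L^2$-continuous process. Coupling on a fine time grid and using equicontinuity gives convergence in $\operatorname{dist}_T$. The kernels and predictions converge uniformly, and $\mathcal H,\mathcal Z$ converge by Riemann sum approximation.

*The remaining fields.* By a diagonal argument, we may assume that at each level $j$ the positions and weights of the atoms converge. They define causal kernels $A_j,B_j$. Choose increasing indices $i(j)\ge j$ such that the level-$j$ empirical law of $(h,z,p,q)$ on $I_j$ is within $1/j$ of the limiting law of $(h,z,A_jg,B_j\phi)$.

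Along $i(j)$, use the fields of level $j$. Their norms are bounded: first those of $u,r$ by (S2), then $p,q$ by (S1), then $\tilde u,\tilde r$ by (S2). The four driving fields are within $\varepsilon_j\to0$ of Gaussians, so they are tame. By (S1), $p$ and $q$ are tame too.

Extract a joint $W_2$ limit of all finite-dimensional laws. It satisfies (S1)–(S4) on $\mathbb D$. The same chain of implications shows that $u,r$, then $p,q$, then $\tilde u,\tilde r$ are uniformly $L^2$-continuous. They therefore extend to $[0,T]$, and (S1)–(S3) persist. So does (S4), by approximating each time from the left within $\mathbb D$. ∎

**Proof of Theorem 2.** By Lemma 5, weak solutions exist. They form a separable space under $\operatorname{dist}_T$, since each is determined up to small error by its law on a finite grid. Let $\mathsf S^1,\mathsf S^2,\dots$ be a dense sequence.

Suppose the claim fails for some $\delta$. Then there are $N_k\uparrow\infty$ such that
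$$E_{N_k}=\{\operatorname{dist}_T(\mathsf S_{N_k},\mathsf S^i)>\delta\text{ for all }i\le k\}$$
has probability greater than $\delta$. Lemma 5 yields a weak solution at distance at least $\delta$ from every $\mathsf S^i$, which is a contradiction. The NTK equation is proved in D.1. ∎

## D Uniqueness

### D.1 Operator Form

Take a weak solution. For $\ell<L$, let $X$ be the closed span of the $\phi^\ell_a,q^\ell_a$, and let $Y$ be that of the $g^{\ell+1}_a,p^{\ell+1}_a$. By (S2), the assignments
$$U:(\phi_a,q_a)\mapsto(u_a,\tilde u_a),\qquad V:(g_a,p_a)\mapsto(r_a,\tilde r_a)$$
extend to isometries from $X$ and $Y$ onto Gaussian spaces. By (S3), $q_a=U^*g_a$ and $p_a=V^*\phi_a$.

Put $J^\ell=U\Pi_X+V^*$, where $\Pi_X$ is the orthogonal projection onto $X$. This operator has norm at most $2$, and
$$J^\ell\phi_a=u_a+p_a,\qquad J^{\ell*}g_a=r_a+q_a .$$
Define $M^\ell$ by integrating (2). Then (S1) says exactly that (1) and (2) hold in the $L^2$ spaces.

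The curve $\theta(t)$ is $C^1$. If $h(t)$ is $C^1$ in $L^2$, dominated convergence shows that $\phi(h(t))$ is $C^1$ with derivative $\phi'(h)\dot h$. The usual chain rule computation now gives $\dot f=K^{NTK}\Delta$.

### D.2 Proof of Theorem 3, Part 1

We place two weak solutions on common spaces with common operators $J^\ell$. Bars denote the second solution. In each layer, let $\Gamma$ and $\bar\Gamma$ be the Gaussian families in (S2). We may take the probability spaces to be standard Borel.

For each $\ell<L$, choose linear contractions $O_X:X\to\bar X$ and $O_Y:Y\to\bar Y$. Couple $\Gamma$ and $\bar\Gamma$ as a jointly Gaussian family with
$$\mathbb E[Ux\,\bar U\bar x]=\langle O_Xx,\bar x\rangle,\qquad\mathbb E[Vy\,\bar V\bar y]=\langle O_Yy,\bar y\rangle .$$
In each layer, keep the forward pair independent of the backward pair. At the boundary, take $u^1=\bar u^1$ and $r^L=\bar r^L$. Then sample the remaining variables of each solution from their conditional law given its own Gaussian family, independently for the two solutions.

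This coupling defines new contractions by
$$\langle O'_Xx,\bar x\rangle=\mathbb E[x\bar x],\qquad\langle O'_Yy,\bar y\rangle=\mathbb E[y\bar y].$$
The map $O\mapsto O'$ is continuous in the weak operator topology. Indeed,
$$\mathbb E[x\bar x]=\mathbb E\big[\mathbb E(x\mid\Gamma)\,\mathbb E(\bar x\mid\bar\Gamma)\big].$$
Each factor can be approximated in $L^2$ by a polynomial in finitely many Gaussians, with an error independent of $O$. For polynomials, the expectation is continuous in finitely many entries of $O$.

The contractions form a compact convex set in this topology. The Schauder–Tychonoff theorem therefore gives a fixed point, and we use the corresponding coupling.

At the fixed point, $\|Ux+\bar U\bar x\|=\|x+\bar x\|$. Thus $U$ and $\bar U$ extend to one isometry $\mathbf U$ on the closure of $X+\bar X$. If $g$ is a variable of the first solution in layer $\ell+1$, Gaussian regression gives
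$$\mathbb E[g\,\bar U\bar x]=\mathbb E[g\,UO_X^*\bar x]=\langle O_XU^*g,\bar x\rangle=\mathbb E[(U^*g)\bar x].$$
Hence $\mathbf U^*g=U^*g$. The same reasoning applies to the second solution and to $V$. Both solutions therefore satisfy (1) and (2) with the operator built from $\mathbf U$ and $\mathbf V$ as in D.1, and they have the same initial state.

Suppose the first solution is regular, so that $\operatorname{Tail}_m(z)\le Ce^{-cm}$ for some $c>0$. Put $\delta(t)=\|\theta(t)-\bar\theta(t)\|$. Optimizing $m$ in Lemma 2 gives
$$\delta(t)\le C\int_0^t\delta(s)\log\big(e+1/\delta(s)\big)\,ds ,$$
where $C$ may depend on the two solutions. Osgood's lemma gives $\delta=0$. Convergence of the network then follows from Theorem 2.

Finally, for a classical solution with bounded $B$, (S1) gives $|z_a|\le|r_a|+C$. Such a solution is regular. ∎

### D.3 Proof of Theorem 3, Part 2

We use the Master Theorem of Tensor Programs [2], in the following form. For gradient descent with a fixed step $\eta$ and finitely many steps, the empirical law of $(h^\ell,z^\ell)$ converges in $W_2$, in probability, to the law $\mathsf S^{(\eta)}$ given by
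$$h^\ell_a=u^\ell_a+\sum_{b<a}\mathsf C^\ell_{ab}g^\ell_b,\qquad z^\ell_a=r^\ell_a+\sum_{b\le a}\mathsf D^\ell_{ab}\phi^\ell_b,$$
$$\mathsf C^\ell_{ab}=\mathbb E\frac{\partial\phi^{\ell-1}_a}{\partial r^{\ell-1}_b}+\gamma_0\eta\Delta_b\Phi^{\ell-1}_{ab},\qquad
\mathsf D^\ell_{ab}=\mathbb E\frac{\partial g^{\ell+1}_a}{\partial u^{\ell+1}_b}+1_{b<a}\,\gamma_0\eta\Delta_bG^{\ell+1}_{ab}.$$
The inequalities compare step numbers. The fields $u^\ell,r^\ell$ are independent centered Gaussians with covariances $\Phi^{\ell-1},G^{\ell+1}$. The derivative terms are absent from $\mathsf C^1$ and $\mathsf D^L$.

Put $\pi_b=\gamma_0\eta|\Delta_b|$. We claim that there are constants $c_*,\mathsf c_\ell,\mathsf d_\ell$ such that, as long as $\sum_b\pi_b\le c_*$,
$$|\mathsf C^\ell_{ab}|\le\mathsf c_\ell\pi_b,\qquad\sum_b|\mathsf D^\ell_{ab}|\le\mathsf d_\ell,\qquad G^{\ell+1}_{aa}\le\mathsf d_\ell.\tag{12}$$

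Let $\mathsf b\ge1$ bound $|\phi|$, $|\phi'|$ and $|\phi''|$. Suppose (12) holds for the coefficients that enter a given field of layer $\ell$, and that $\mathsf c_\ell c_*\le1$. Then $|z_b|\le|r_b|+\mathsf b\mathsf d_\ell$. Infinitesimal variations of $(u,r)$ satisfy
$$|\delta g_b|\le\mathsf b|\delta r_b|+\mathsf b(|r_b|+2\mathsf b\mathsf d_\ell)\max_{b'\le b}|\delta h_{b'}| .$$
Gronwall's inequality gives
$$\max_{b\le a}|\delta h_b|\le\Big(\max_b|\delta u_b|+\mathsf b\mathsf c_\ell\sum_b\pi_b|\delta r_b|\Big)\exp\Big(\mathsf b\mathsf c_\ell\sum_{b<a}\pi_b(|r_b|+2\mathsf b\mathsf d_\ell)\Big).$$
Since $\mathsf c_\ell\sum_b\pi_b\le1$, Jensen's inequality bounds the second moment of the exponential in terms of $\mathsf b$ and $\mathsf d_\ell$ alone. Thus there is a function $\Psi$, depending only on $\mathsf b$, with
$$\sum_b\mathbb E\Big|\frac{\partial g^\ell_a}{\partial u^\ell_b}\Big|\le\Psi(\mathsf d_\ell),\qquad G^\ell_{aa}\le\Psi(\mathsf d_\ell),\qquad\mathbb E\Big|\frac{\partial\phi^\ell_a}{\partial r^\ell_b}\Big|\le\Psi(\mathsf d_\ell)\,\mathsf c_\ell\pi_b .$$
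Choose, in this order,
$$\mathsf d_L=1,\quad\mathsf d_{\ell-1}=2\Psi(\mathsf d_\ell),\quad\mathsf c_1=\max_\mu K^x_{\mu\mu},\quad\mathsf c_{\ell+1}=\Psi(\mathsf d_\ell)\mathsf c_\ell+\mathsf b^2,\quad c_*=\frac1{1+\max_\ell\mathsf c_\ell}.$$
Induction in the order in which the forward and backward passes are computed proves (12). In particular, $\mathbb E\,e^{|z_a|}$ is bounded independently of $\eta$ and of the number of steps.

Now let $\eta_N\to0$ slowly enough that $\operatorname{dist}_T(\mathsf S_N,\mathsf S^{(\eta_N)})\to0$ in probability. By Lemma 5, a subsequence of the $\mathsf S^{(\eta_N)}$ converges to a weak solution $\mathsf S^*$. By (12) and Fatou's lemma, $\mathsf S^*$ is regular on every $[0,T']$ for which
$$\gamma_0\int_0^{T'}\sum_\alpha|\Delta^*_\alpha|\,dt<c_*.$$

Let $\mathsf S$ satisfy the hypothesis of part 2. By part 1, it agrees with $\mathsf S^*$ until this integral reaches $c_*$. By continuity and the hypothesis on $\mathsf S$, that does not happen by time $T$. So $\mathsf S=\mathsf S^*$ is regular, with an exponential moment bound independent of $T$. ∎

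### D.4 Proof of Theorem 3, Part 3

We begin with the standard small-displacement argument [4]. Let $\lambda_0>0$ be the least eigenvalue of the limiting kernel $\Phi^L(0,0)$. With probability tending to one, $\mathcal E$ holds, $|f(0)|\le1$, and the empirical kernel $\Phi^L(0,0)$ has least eigenvalue at least $3\lambda_0/4$.

In the unit ball around $\theta(0)$, we have $\|F\|\le C\gamma_0|\Delta|$, and $\Phi^L(t,t)$ is $C$-Lipschitz in $\theta$. Here $C$ is independent of $\gamma_0$ and $T$. Also $K^{NTK}(t,t)\succeq\Phi^L(t,t)$. While the state stays in this ball and $\Phi^L(t,t)\succeq\lambda_0/2$, it follows that
$$|\Delta(t)|\le(|y|+1)e^{-\lambda_0t/2},\qquad\|\theta(t)-\theta(0)\|\le C\gamma_0(|y|+1)/\lambda_0 .$$
For $\gamma_0\le\gamma_*$ with $\gamma_*$ small, these bounds persist for all time. They also give $\gamma_0\int_0^\infty\sum_\alpha|\Delta_\alpha|\,dt\le c_*/2$.

By Lemma 5, on each $[0,T]$ there is a weak solution with the same bound on $\Delta$. By parts 1 and 2, it is regular and unique. These solutions are consistent and define $\mathsf S$ on $[0,\infty)$, with $\operatorname{Tail}_m(z_a)\le Ce^{-m/2}$ uniformly in time.

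For $t\ge T$, the network satisfies $\|\theta(t)-\theta(T)\|\le Ce^{-\lambda_0T/2}$. Lemma 2 gives
$$\|h(t)-h(T)\|+\|z(t)-z(T)\|\le C\big(me^{-\lambda_0T/2}+e^{-m/2}+\operatorname{dist}_T(\mathsf S_N,\mathsf S)\big),$$
with $C$ independent of $T$. Passing to the limit gives the same bound for $\mathsf S$, without the last term. Therefore, with probability tending to one,
$$\operatorname{dist}_\infty(\mathsf S_N,\mathsf S)\le C\big(\operatorname{dist}_T(\mathsf S_N,\mathsf S)+me^{-\lambda_0T/2}+e^{-m/2}\big).$$
Let $N\to\infty$, then $T\to\infty$, then $m\to\infty$. ∎
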